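\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\nm}[1]{\lVert #1 \rVert}
\newcommand{\bv}{\bar v}
\newcommand{\bT}{\bar T}

\title{Dimension-free mean estimation with Gaussian constants\\
when the covariance is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the mean of a random vector by a weighted empirical mean whose only
parameter is the confidence level. The covariance matrix is finite, and no bound
on it is known. We prove a non asymptotic dimension-free bound on the squared
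error, in which the trace term and the deviation term both have their exact
Gaussian constants and the remainder has the same order as for Gaussian data.
\end{abstract}

\section{Introduction}

Let $T$ and $v$ be the trace and the largest eigenvalue of the covariance matrix
of a random vector in $\R^d$, and put $L=\log(\delta^{-1})$. For a Gaussian
sample of size $n$, the error of the empirical mean is at most
$\sqrt{T/n}+\sqrt{2vL/n}$ with probability $1-\delta$. Lugosi and Mendelson
\cite{LM} obtained this bound, up to a numerical factor, for every distribution
with a finite covariance. Catoni and Giulini \cite{CG} came as close as desired
to the Gaussian constants by thresholding the norms of the observations. Their
estimator requires $v$. Their bound has additional terms, which depend on the
norm of the mean and are of lower order under further moment assumptions.

Later work has concentrated on the constants. When bounds on the covariance are
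known, the confidence region of \cite{CG2} and Jung's theorem give the Gaussian
bound multiplied by $\sqrt{2d/(d+1)}$. Gupta, Hopkins and Price \cite{GHP}
showed that this factor can be lowered when $L\gg d$. Not knowing the variance
is a separate difficulty, since under two moments it cannot be estimated within
any constant factor. Lee and Valiant \cite{LV} overcame it on the real line,
recovering the constant of Catoni \cite{Cat}. In \cite{LV2} they obtained the
exact constant of the trace term when $T/v\gg L^2$. Rubtsov \cite{Rub} gives
explicit constants close to one in small dimension. He also reports two results
that we know only through his account. An earlier version of his paper reaches
the exact deviation constant when $d=o(L)$. Lee, Mathashery, Valiant and Wang
have announced this constant for an unknown covariance in small fixed dimension.

We construct one estimator, which uses neither $v$ nor $T$, and whose squared
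error is essentially at most
\[
\frac1n\Bigl[\,T+2vL+C\,T\log\bigl(1+\sqrt{vL/T}\,\bigr)\Bigr],
\]
where $C$ is a numerical constant. This goes beyond the above results in three
ways. The deviation constant is exact as soon as $T/v=o(L)$, whatever the
dimension. The trace constant is exact as soon as $T/v\gg L$, instead of
$T/v\gg L^2$. And the third term has the optimal order. In particular, when
$T/(vL)$ is small enough, the bound is smaller than the square of
$\sqrt{T/n}+\sqrt{2vL/n}$. We do not find the best $C$, and our numerical
constants are very large. When $T$ and $vL$ are comparable, the bound is
therefore sharp only up to a constant factor.

The estimator thresholds the spectrum of the empirical Gram matrix. Reweighting
a sample to lower its top eigenvalue is a standard tool of robust statistics
\cite{DKP,HLZ}. Removing a total weight of $L/3$ is the idea of Lee and Valiant
\cite{LV}. Gaussian PAC-Bayesian perturbations come from \cite{CG,CG2}, and our
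choice of a radial threshold resembles the tuning rules of \cite{Ke}. The main
new ingredient is Lemma \ref{lem:scalar}. It shows that weights of empirical
likelihood type give the exact constant for every value of the ratio between
the true variance and the empirical one.

\section{Thresholding the spectrum}

Let $X_1,\dots,X_n$ be independent copies of $X\in\R^d$, where
$\E\nm{X}^2<\infty$, and put $m=\E(X)$. Fix $\delta\le e^{-1}$, so that
$L=\log(\delta^{-1})\ge1$. Matrices are measured in operator norm. Let
\[
\mathcal W=\Bigl\{w\in[0,1]^n:\ \sum_i(1-w_i)\le L/3\Bigr\}.
\]

Suppose that more than $L/3$ observations are nonzero. For $\lambda>0$,
maximize $\sum_i(\log w_i-w_i)$ over positive weights such that
$\sum_iw_iX_iX_i^\top\preceq\lambda I$. The objective is strictly concave, so
the solution is unique and continuous in $\lambda$. It equals $(1,\dots,1)$ for
large $\lambda$, and $w_i\nm{X_i}^2\le\lambda$. Hence there is a largest level
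$\lambda=V$ at which $\sum_i(1-w_i)=L/3$. At this level, the Kuhn--Tucker
conditions provide a matrix $N\succeq0$ such that
\begin{equation}\label{eq:kkt}
w_i=\frac1{1+X_i^\top NX_i},\qquad \sum_iw_iX_iX_i^\top\preceq VI,\qquad
V\Tr N=\sum_i(1-w_i)=\frac L3 .
\end{equation}
If at most $L/3$ observations are nonzero, put $V=0$ and
$w_i=\mathbf 1(X_i=0)$. In both cases $w\in\mathcal W$, and we set
\[
\wt m=\frac1n\sum_iw_iX_i .
\]

When the trace dominates, the norms have to be shrunk as well. For
$s\in[0,\infty]$, put
\[
\psi_s(x)=\min\{s\nm x^2,1\},\qquad Y^s_i=\bigl(1-\psi_s(X_i)\bigr)X_i,\qquad
\wh\Delta(s)=\sum_i\psi_s(X_i)^2,
\]
with $\psi_\infty(x)=\mathbf 1(x\ne0)$. Let $V_s$ be the minimum of
$\nm{\sum_iw_iY_i^sY_i^{s\top}}$ over $w\in\mathcal W$. Let $w^s$ be the
minimizer of least Euclidean norm, and put $\wh m_s=n^{-1}\sum_iw_i^sY^s_i$.
Given a large numerical constant $\kappa\ge1$, fixed in the proof, define
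\[
s_1=\sup\{s\in2^{\mathbb Z}:\wh\Delta(s)\le L/6\},\qquad
s_2=\sup\{s\in2^{\mathbb Z}:\wh\Delta(s)\le\kappa L\},
\]
\[
m^\circ(X_1,\dots,X_n)=
\begin{cases}\wt m&\text{if }V\ge\kappa/s_1,\\ \wh m_{s_2}&\text{otherwise.}\end{cases}
\]

Finally, we center the data. Let $n_0=\lceil n^{2/3}L^{1/3}\rceil$, and let
$\bar m$ be the estimator of \cite{LM} at confidence level $1-\delta/2$,
computed from $X_1,\dots,X_{n_0}$. It needs no information on the covariance.
Our estimator is
\[
\wh m=\bar m+m^\circ(X_{n_0+1}-\bar m,\dots,X_n-\bar m).
\]

\begin{prop}\label{prop:main}
There are numerical constants $\kappa$ and $C$ with the following property. Let
\[
T=\E\nm{X-m}^2\in\,]0,\infty[\,,\qquad
v=\sup_{\nm\theta=1}\E\langle\theta,X-m\rangle^2,\qquad
\varepsilon=(L/n)^{1/3}+e^{-1/\delta}.
\]
If $n\ge CL$, then with probability at least $1-\delta$,
\[
\nm{\wh m-m}^2\le\frac{1+C\varepsilon}{n}
\biggl[\,T+2vL+C\,T\log\Bigl(1+\sqrt{vL/T}\,\Bigr)\biggr].
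\]
\end{prop}

\paragraph{Remarks}
The third term in the bracket is at most $C\sqrt{TvL}$. It is negligible when
$T/(vL)$ tends to $0$ or to $\infty$. If also $\delta\to0$ and $L/n\to0$, the
error is at most $(1+o(1))\sqrt{(T+2vL)/n}$, uniformly in the distribution and
the dimension. For $d=1$ the bracket is $2vL+O(v\log(eL))$, and we recover the
theorem of \cite{LV}.

The bracket is optimal apart from the value of $C$. For the distributions
$\mathcal N(m,vI_d)$, Anderson's inequality shows that no estimator has a
squared confidence radius below $vx/n$, where $x$ is the upper
$\delta$-quantile of $\chi^2_d$ (see \cite[Lemma 1]{Rub}). Put $a=d/2\ge1$. The
Gamma density decreases on $[a,\infty[$, so Stirling's formula gives, for
$u\ge a^{-1/2}$ and a numerical $c>0$,
\[
\mathbb P\bigl(\chi_d^2/2\ge a(1+u)-\sqrt a\,\bigr)\ge c\,(1+u)^{a-1}e^{-au}.
\]
The right side equals $\delta$ when $au=L+\log c+(a-1)\log(1+u)$. For large $L$
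this forces $u\ge\frac12\sqrt{L/a}$, because $au-(a-1)\log(1+u)\le u+au^2/2$.
Thus $x\ge d+2L+c'd\log(1+\sqrt{L/d})$ for a numerical $c'>0$, once $d$ and $L$
exceed a numerical constant.

\paragraph{Proof}
We first study $m^\circ$, and return to the centering at the end. Until then,
$0<v\le T$ are any bounds on the \emph{uncentered} moments,
\begin{equation}\label{eq:mom}
\E(XX^\top)\preceq vI,\qquad\E\nm X^2\le T,
\end{equation}
and we write $\bv=nv$ and $\bT=nT$. The letter $C$ denotes numerical constants
that may change from line to line.

We use the PAC-Bayesian inequality of \cite[Lemma 2.2]{CG}. Let $\pi$ be a
probability measure, let $f$ be measurable with $\E e^{f(\vartheta,X)}<\infty$,
and let $x>0$. With probability at least $1-e^{-x}$, every probability measure
$\rho$ for which the terms below are finite satisfies
\begin{equation}\label{eq:pac}
\sum_i\int f(\vartheta,X_i)\,\mathrm d\rho(\vartheta)\le
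n\int\bigl(\E e^{f(\vartheta,X)}-1\bigr)\,\mathrm d\rho(\vartheta)
+\mathcal K(\rho,\pi)+x ,
\end{equation}
where $\mathcal K$ is the relative entropy. The function $f$ need not be
bounded. Indeed, the variable
$\int\exp[\sum_if(\vartheta,X_i)-n(\E e^f-1)]\,\mathrm d\pi$ has expectation at
most one, and \eqref{eq:pac} follows from Markov's inequality and the
variational formula for $\mathcal K$.

We also use that, if $kU\sim\chi^2_k$ with $k>2$, and if $c>0$ and $b\ge0$, then
\begin{equation}\label{eq:chi}
\E\log(c+bU)\ge\log(c+b)-\frac2{k-2}\Bigl(\frac b{c+b}\Bigr)^2 .
\end{equation}
To see this, put $\beta=b/(c+b)$ and $x=1+\beta(U-1)$. Then
$\log x\ge x-1-(x-1)^2/x$ and $1/x\le1-\beta+\beta/U$. Moreover
$\E(U-1)^2=2/k$ and $\E[(U-1)^2/U]=2/(k-2)$.

Introduce the functions
\[
p(z)=1+z+\frac{z^2}3=\frac14+\frac13\Bigl(z+\frac32\Bigr)^2,\qquad
\varphi(y)=\frac{3(y-1)}{1+2y}.
\]
The function $\varphi$ is concave on $\R_+$, with
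$\varphi'(y)=9/(1+2y)^2\le9$. For $q=0$, the next lemma is Delyon's inequality
$e^{z-z^2/6}\le p(z)$ \cite{Del}.

\begin{lemma}\label{lem:scalar}
Let $z\in\R$, $q\ge0$ and $y>0$. Put $w=1/(1+q)$, $\gamma=\varphi'(y)$ and
$\epsilon_y=\mathbf 1(y\ge4)/1600$. Then
\[
w\Bigl(z-\frac{z^2}6\Bigr)+\bigl(\gamma y-\varphi(y)+\epsilon_y\bigr)(1-w)
+\frac{(1-w)^2}{52}\le\log\bigl(p(z)+\gamma q\bigr).
\]
\end{lemma}
To prove it, put $P=p(z)+\gamma q$, $r=1/(wP)$ and $u=\varphi(r)\in\,]-3,3/2[$,
so that $r=(3+u)/(3-2u)$. Maximizing a quadratic function of $z$, and using the
concavity of $\varphi$, we get
\begin{equation}\label{eq:two}
z-\frac{z^2}6\le r\bigl(p(z)-1\bigr)+\frac{u(r-1)}2,\qquad
\gamma y-\varphi(y)\le\gamma r-u .
\end{equation}
Multiply these inequalities by $w$ and by $1-w=wq$, and add them. Since
$wrP=1$, the right sides sum to $1-u-wh$, where
\[
h=r-\frac{u(r+1)}2=\frac{Q}{3-2u}\ge1,\qquad Q=3-2u+\frac{u^2}2\ge1 .
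\]
As $\log P=-\log(wh)+\log(Q/(3+u))$, the quantity
$S=\log P-w(z-z^2/6)-(\gamma y-\varphi(y))(1-w)$ satisfies
\[
S\ge\bigl[wh-1-\log(wh)\bigr]+\Bigl[u+\log\frac Q{3+u}\Bigr].
\]
The first bracket is at least $(1-wh)_+^2/2$. The second vanishes at $u=0$ and
has derivative $u^3/[2(3+u)Q]$. On $]-3,3/2[$ we have
$(3+u)Q=9-3u-u^2/2+u^3/2\le12$, so the second bracket is at least $u^4/96$.
This is at least $(1-1/h)^2/24$, because $1-1/h=u^2/(2Q)$. Now
$1-w\le(1-1/h)+(1-wh)_+$, and the Cauchy--Schwarz inequality gives
$S\ge(1-w)^2/26$.

Suppose next that $y\ge4$. If $r>2$, then $u>3/5$ and $S\ge u^4/96\ge1/800$. If
$r\le2$, consider the gap $\varphi(y)+\varphi'(y)(r-y)-\varphi(r)$ in the
second inequality of \eqref{eq:two}. It increases with $y$ and decreases with
$r$, so it is at least its value $8/45$ at $(y,r)=(4,2)$. In both cases
$S\ge(1-w)/800$. Averaging the two lower bounds on $S$ proves the lemma.

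We now control the right side of Lemma \ref{lem:scalar} along the sample.

\begin{lemma}\label{lem:pac}
Assume that $\eta=T/(vL)\le1$, and put $R=C_1(T/v)\log(e/\eta)$ for a suitable
numerical constant $C_1$. With probability at least $1-\delta/10$, for all
$\theta\in\R^d$ and all $A\succeq0$, writing $a_i=X_i^\top AX_i$,
\begin{multline*}
\sum_i\biggl[\log\bigl(p(\langle\theta,X_i\rangle)+a_i\bigr)
-\frac1{52}\Bigl(\frac{a_i}{9+a_i}\Bigr)^2\biggr]\\
\le n\langle\theta,m\rangle+(1+\eta)\,\bv\Bigl(\frac{\nm\theta^2}3+\Tr A\Bigr)+L+R .
\end{multline*}
\end{lemma}
Put $k=2\cdot10^5$, $\sigma^2=3/(2\bv)$, $\Gamma=\E(XX^\top)/v$ and
$D=I-(1-\eta)\Gamma\succ0$. We apply \eqref{eq:pac} to
$\vartheta=(\theta_0,\dots,\theta_k)$, with
\begin{gather*}
f(\vartheta,x)=\log\Bigl(p(\langle\theta_0,x\rangle)+\frac{\sigma^2\nm x^2}3
+\sum_{j=1}^k\langle\theta_j,x\rangle^2\Bigr),\\
\pi=\mathcal N(0,\sigma^2D^{-1})^{\otimes(k+1)},\qquad
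\rho=\mathcal N(\theta,\sigma^2I)\otimes\mathcal N(0,\sigma^2I+A/k)^{\otimes k}.
\end{gather*}
By convexity, $-\log\det D\le\Tr(\Gamma)\log(1/\eta)$. Also $\Tr\Gamma\le T/v$.
Therefore
\begin{align*}
\mathcal K(\rho,\pi)&\le\frac{\bv}3\bigl(\theta^\top D\theta+\Tr(DA)\bigr)
+\frac{(k+1)T}{2v}\log(1/\eta),\\
n\int(\E e^f-1)\,\mathrm d\rho&\le n\langle\theta,m\rangle
+\bv\Bigl(\frac{\theta^\top\Gamma\theta}3+\Tr(\Gamma A)\Bigr)
+\Bigl(1+\frac{3k}2\Bigr)\frac Tv .
\end{align*}
Since $\Gamma+D\preceq(1+\eta)I$ and $T/v\ge1$, the choice $L+\log10$ for the
last term of \eqref{eq:pac} gives the right side of the lemma.

For the left side, let $g,g'$ be independent standard normal variables.
Jensen's inequality in $g'$, and the subharmonicity of the logarithm of the
norm in the plane, give for real $\alpha,\tau$ and $\beta>0$
\[
\E\log\bigl((\alpha+\tau g)^2+\beta^2+\tau^2\bigr)\ge
\E\log\bigl((\alpha+\tau g)^2+(\beta+\tau g')^2\bigr)\ge\log(\alpha^2+\beta^2).
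\]
We use this with $\tau=\sigma\nm x$ to integrate out $\theta_0$. Put
$z=\langle\theta,x\rangle$ and $a=x^\top Ax$. Under $\rho$, the sum
$\sum_{j\ge1}\langle\theta_j,x\rangle^2$ is distributed as $(a+k\tau^2)U\ge aU$.
By \eqref{eq:chi},
\[
\int f(\vartheta,x)\,\mathrm d\rho\ge\E\log\bigl(p(z)+aU\bigr)
\ge\log\bigl(p(z)+a\bigr)-\frac2{k-2}\Bigl(\frac a{1/4+a}\Bigr)^2 .
\]
The lemma follows, because $a/(1/4+a)\le36a/(9+a)$ and
$2\cdot36^2/(k-2)\le1/52$.

The next lemma says that the level $V$ can be much larger than $\bv$ only if
the sample contains long vectors.

\begin{lemma}\label{lem:level}
There is a numerical constant $C_2\ge1$ such that, for each $s>0$, with
probability at least $1-\delta^{10}$,
\[
\wh\Delta(s)\le L/6\quad\Longrightarrow\quad V\le C_2(\bv+1/s).
\]
\end{lemma}
This time we apply \eqref{eq:pac} with $\pi=\mathcal N(0,sI)^{\otimes10}$,
$\rho=\mathcal N(0,sI+A)^{\otimes10}$ and
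\[
f(\vartheta,x)=\log\frac{1+\frac1{10}\sum_{j=1}^{10}\langle\theta_j,x\rangle^2}{1+s\nm x^2}.
\]
The right side of \eqref{eq:pac} is at most $(\bv+5/s)\Tr A+10L$. With
$a=x^\top Ax$ and $b=s\nm x^2$, inequality \eqref{eq:chi} gives
\[
\int f\,\mathrm d\rho\ge\log\Bigl(1+\frac a{1+b}\Bigr)
-\frac14\Bigl(\frac{a+b}{1+a+b}\Bigr)^2
\ge\frac12\log\Bigl(1+\frac a{1+b}\Bigr)-\frac12\psi_s(x)^2,
\]
where we used $a/(1+a+b)\le\log(1+a/(1+b))$. Suppose that
$\wh\Delta(s)\le L/6$ and $V>0$, and take $A=2\mu N$ with $\mu>1$. At most
$L/6$ observations satisfy $s\nm{X_i}^2>1$. The sum of $1-w_i$ over the others
is thus at least $L/6$. Moreover
$1+\mu X_i^\top NX_i\ge w_i+\mu(1-w_i)\ge\mu^{1-w_i}$. By \eqref{eq:kkt},
\[
\frac L6\log\mu\le\Bigl(2\bv+\frac{10}s\Bigr)\frac{2\mu L}{3V}+21L .
\]
Taking $\log\mu=132$ proves the lemma.

Our last lemma gives the exact constant of the trace term, for all admissible
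weights at once.

\begin{lemma}\label{lem:trace}
Let $Y_1,\dots,Y_n$ be independent copies of a vector $Y$ satisfying
\eqref{eq:mom}. Let $t>0$ be such that $t\nm Y^2\le1$ and $t\bv\le1/8$. With
probability at least $1-\delta^{10}$, every $w\in\mathcal W$ with
$\nm{\sum_iw_iY_iY_i^\top}\le1/(4t)$ satisfies
\[
\Bigl\lVert\sum_iw_iY_i-n\E Y\Bigr\rVert^2\le
n\E\nm Y^2+4t\,n\E\nm Y^4+112\,t\,\bv\bT+\frac{22L}t .
\]
\end{lemma}
Put $Z_w=\sum_iw_iY_i-n\E Y$ and $F(\theta)=\sup_w\langle\theta,Z_w\rangle$.
The supremum is over the admissible weights, and equals $-\infty$ if there are
none. Fix a decomposition $\theta=\xi+h$, and put
\[
a=\langle\xi,Y\rangle,\quad b=\langle h,Y\rangle,\quad
\bar a=\max\{a,-1\},\quad\bar b=\max\{-1,\min\{b,1\}\}.
\]
For $w\in[0,1]$ we have $wa\le\bar a+1-w$ and $wb\le\bar b+wb^2+1-w$. Hence
\[
F(\theta)\le\sum_i(\bar a_i+\bar b_i)-n\E(a+b)+\frac{2L}3+\frac{\nm h^2}{4t}.
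\]
Let $\alpha=e^{\bar a}-1$ and $\beta=e^{\bar b}-1$. Then $\beta\le b+b^2$ and
$|\beta|\le2|b|$, so that $\alpha\beta\le8t\bv\alpha^2+b^2/(8t\bv)$. By
independence, and since $n\E b^2\le\bv\nm h^2$,
\[
\log\E e^{F(\theta)}\le\frac{2L}3+\Psi(\xi)+\frac{\nm{\theta-\xi}^2}{2t},
\qquad\Psi(\xi)=n\E\bigl(\alpha-a+8t\bv\alpha^2\bigr)\ge0 .
\]
Let $\pi=\mathcal N(0,tI)$. The dual form \cite{BG} of Talagrand's transport
inequality \cite{Tal} states that, for continuous, nonnegative and
$\pi$-integrable $\Psi$,
\[
\log\int\exp\inf_\xi\Bigl\{\Psi(\xi)+\frac{\nm{\theta-\xi}^2}{2t}\Bigr\}\,
\mathrm d\pi(\theta)\le\int\Psi\,\mathrm d\pi .
\]
For fixed $Y$ and $\xi\sim\pi$, the variable $a$ is centered normal with
variance $\tau^2=t\nm Y^2\le1$. So
$\int\alpha\,\mathrm d\pi\le e^{\tau^2/2}-1+\pi(a<-1)\le\tau^2/2+2\tau^4$ and
$\int\alpha^2\,\mathrm d\pi\le e^{2\tau^2}-1\le7\tau^2$. As
$\sup_we^{t\nm{Z_w}^2/2}\le\int e^F\mathrm d\pi$, we obtain
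\[
\log\E\sup_we^{t\nm{Z_w}^2/2}\le
\frac{2L}3+\frac t2\,n\E\nm Y^2+2t^2n\E\nm Y^4+56\,t^2\bv\bT ,
\]
and Markov's inequality proves the lemma.

\medskip\noindent\emph{Comparing the two estimators.}
Let $0\le s\le s_2$, and let $w\in\mathcal W$ satisfy
$\nm{\sum_iw_iY_i^sY_i^{s\top}}\le M$. Then
\begin{equation}\label{eq:stab}
\Bigl\lVert\sum_iw_iY_i^s-n\wh m_{s_2}\Bigr\rVert\le3\sqrt{\kappa LM}.
\end{equation}
Indeed, $Y_i^{s_2}=\chi_iY_i^s$ with $1-\psi_{s_2}(X_i)\le\chi_i\le1$. In
particular $V_{s_2}\le M$. With $w'=w^{s_2}$, the difference in \eqref{eq:stab}
equals
\[
\sum_i(1-w_i'\chi_i)\,w_iY_i^s-\sum_i(1-w_i)\,w'_iY_i^{s_2}.
\]
Apply the Cauchy--Schwarz inequality in each direction. The first sum has norm
at most $(\sqrt{L/3}+\sqrt{\kappa L})\sqrt M$, and the second at most
$\sqrt{LM/3}$. This proves \eqref{eq:stab}. The case $s=0$ gives
\begin{equation}\label{eq:stab0}
n\nm{\wt m-\wh m_{s_2}}\le3\sqrt{\kappa LV}.
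\end{equation}

\medskip\noindent\emph{The good event.}
Let $s_-$ be the largest element of $2^{\mathbb Z}$ not exceeding
$e^{-30}L/\bT$. Let $\mathcal S=\{2^js_-:0\le j\le\lceil3/\delta\rceil\}$ and
$s_+=\max\mathcal S$. Then
\[
|\mathcal S|\le4/\delta,\qquad L/s_-\le C\bT,\qquad L/s_+\le Ce^{-2/\delta}\bT .
\]
Put $\Delta(s)=\E\wh\Delta(s)\le s\bT$. The terms of $\wh\Delta(s)$ lie in
$[0,1]$, so $\log\E e^{\lambda\wh\Delta(s)}\le(e^\lambda-1)\Delta(s)$ for all
real $\lambda$. With $\lambda=30$, this shows that $s_1\ge s_-$ except with
probability $e^{-4L}\le\delta/10$. With $\lambda=\pm1$, it shows that each of
the inequalities
\begin{equation}\label{eq:chern}
\wh\Delta(s)\le2\Delta(s)+10L,\qquad\Delta(s)\le2\wh\Delta(s)+20L
\end{equation}
fails with probability at most $\delta^{10}$.

We work on the event where $s_1\ge s_-$, where Lemma \ref{lem:pac} holds if
$T\le vL$, and where the following hold for every $s\in\mathcal S$:
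\begin{itemize}
\item the inequalities \eqref{eq:chern}, and Lemma \ref{lem:level};
\item Lemma \ref{lem:level} for the sample $(Y_i^s)$, with $s/\sqrt{6\kappa}$
in place of $s$;
\item Lemma \ref{lem:trace} for the sample $(Y_i^s)$, with
$1/t=8C_2(\bv+\sqrt{6\kappa}/s)+\sqrt{\bv\bT/L}$.
\end{itemize}
Lemma \ref{lem:trace} applies because $t\le s/8$ and
$s\nm{Y_i^s}^2\le\psi_s(X_i)\le1$. The event has probability at least
$1-\delta/5-20\delta^9\ge1-\delta/2$.

\medskip\noindent\emph{The trace term.}
Let $s=\min\{s_2,s_+\}\in\mathcal S$. As $\wh\Delta(s)\le\kappa L$, we have
$\sum_i\psi_{s/\sqrt{6\kappa}}(Y_i^s)^2\le L/6$. The spectral weights of the
sample $(Y_i^s)$ belong to $\mathcal W$, so Lemma \ref{lem:level} gives
\begin{equation}\label{eq:Vs}
V_s\le C_2\bigl(\bv+\sqrt{6\kappa}/s\bigr)\le1/(4t).
\end{equation}
We also have $\nm{X_i}^2-\nm{Y_i^s}^2\ge\psi_s(X_i)^2/s$ and
$\nm{Y_i^s}^4\le\psi_s(X_i)^2/s^2$. Lemma \ref{lem:trace} therefore yields
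\begin{equation}\label{eq:high}
n^2\nm{\wh m_s-\E Y_1^s}^2\le\bT+\frac{C_3\sqrt\kappa\,L-\Delta(s)}{2s}
+C_3\Bigl(\bv L+\sqrt{\bv\bT L}\Bigr),
\end{equation}
where $C_3$ does not depend on $\kappa$. We now fix $\kappa\ge2C_2$ such that
$\kappa/8-5\ge C_3\sqrt\kappa$. By the Cauchy--Schwarz inequality and
\eqref{eq:chern}, the bias satisfies
$n\nm{\E Y_1^s-m}\le\sqrt{\bv\Delta(s)}\le C\sqrt{\bv L}$.

Put $B=\bv+1/s_+$. If $s_2\le s_+$, then
$\wh\Delta(s)\ge\wh\Delta(2s)/4>\kappa L/4$. By \eqref{eq:chern},
$\Delta(s)\ge(\kappa/8-5)L$, and the middle term of \eqref{eq:high} is
nonpositive. If $s_2>s_+$, that term is at most $CBL$, and
$n\nm{\wh m_s-\wh m_{s_2}}\le C\sqrt{BL}$ by \eqref{eq:stab} and \eqref{eq:Vs}.
In both cases
\[
n\nm{\wh m_{s_2}-m}\le\sqrt{\bT}+C\sqrt{BL}.
\]
If $V\ge\kappa/s_1$, Lemma \ref{lem:level} at $\min\{s_1,s_+\}$ gives
$V\le C_2(B+1/s_1)\le C_2B+V/2$. By \eqref{eq:stab0}, the last display then
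holds for $\wt m$ too, with a larger $C$. So it always holds for $m^\circ$.
Squaring it gives
\begin{equation}\label{eq:A}
n\nm{m^\circ-m}^2\le T+C\bigl(\sqrt{TvL}+vL+e^{-1/\delta}T\bigr).
\end{equation}

\medskip\noindent\emph{The deviation term.}
Assume that $\eta=T/(vL)\le c_0$, where $c_0\le1$ is a small numerical
constant. We take it so small that $R=C_1\eta L\log(e/\eta)\le L/9600$, and
claim that
\begin{equation}\label{eq:B}
n\nm{m^\circ-m}^2\le2vL+CT\log(e/\eta).
\end{equation}

If $V=0$, then $m^\circ=0$ and at most $L/3$ observations are nonzero. Apply
Lemma \ref{lem:pac} with $A=0$, use $p\ge1/4$, and optimize in $\theta$. For
$c_0$ small enough, this gives
\[
n\nm m^2\le\tfrac43(1+\eta)\,v\bigl(L+\tfrac13L\log4+R\bigr)\le2vL .
\]

If $V>0$, put $y=(1+\eta)\bv/V$ and $\gamma=\varphi'(y)$. Apply Lemma
\ref{lem:pac} with $A=\gamma N$, and Lemma \ref{lem:scalar} with
$z=\langle\theta,X_i\rangle$ and $q=X_i^\top NX_i$. Since $\gamma\le9$, we have
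$a_i/(9+a_i)\le1-w_i$. In view of \eqref{eq:kkt}, for every $\theta$,
\[
n\langle\theta,\wt m-m\rangle-\frac{V\nm\theta^2}6
+\bigl(\gamma y-\varphi(y)+\epsilon_y\bigr)\frac L3
\le\frac{yV\nm\theta^2}3+\frac{\gamma yL}3+L+R .
\]
The terms containing $\gamma$ cancel, and $1+\varphi(y)/3=3y/(1+2y)$. When we
optimize in $\theta$, the level $V$ disappears from the leading term:
\begin{equation}\label{eq:low}
n^2\nm{\wt m-m}^2\le2(1+\eta)\,\bv L
+\frac23\bigl(V+2(1+\eta)\bv\bigr)\Bigl(R-\frac{\epsilon_yL}3\Bigr).
\end{equation}
Lemma \ref{lem:level} at $s_-$ gives $V\le C\bv$. This proves \eqref{eq:B} when
$V\ge\kappa/s_1$. Otherwise $V<\kappa/s_-\le C\eta\bv$, so $y\ge4$ if $c_0$ is
small enough. Then \eqref{eq:low} and \eqref{eq:stab0} give
\[
n\nm{\wh m_{s_2}-m}\le\Bigl(\sqrt{2+2\eta-1/7200}+C\sqrt\eta\Bigr)\sqrt{\bv L}
\le\sqrt{2\bv L},
\]
again for $c_0$ small enough. This completes the proof of \eqref{eq:B}.

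Use \eqref{eq:B} when $T\le c_0vL$, and \eqref{eq:A} otherwise. We have shown
that, under \eqref{eq:mom}, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:unc}
n\nm{m^\circ-m}^2\le\Phi\bigl(\sqrt T,\sqrt{vL}\,\bigr)+Ce^{-1/\delta}T,
\qquad\Phi(a,b)=a^2+2b^2+Ca^2\log(1+b/a).
\end{equation}

\medskip\noindent\emph{Centering.}
Let $v$ and $T$ now be as in Proposition \ref{prop:main}. Put
$\varepsilon_0=(L/n)^{1/3}$, which is small because $n\ge CL$. Theorem 1 of
\cite{LM} states that, for any distribution with a finite covariance,
$\nm{\bar m-m}^2\le\beta:=C(T+vL)/n_0$ with probability at least $1-\delta/2$.
Here $\beta\le\beta L\le C\varepsilon_0^2(T+vL)$. On this event, conditionally
on $\bar m$, the remaining vectors $X_i-\bar m$ satisfy \eqref{eq:mom} with
$v+\beta$ and $T+\beta$.

Apply \eqref{eq:unc} to these $n-n_0$ vectors. Each argument of $\Phi$ grows by
at most $C\varepsilon_0\sqrt{T+vL}$, and $\nm{\nabla\Phi(a,b)}\le C(a+b)$.
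Hence $\Phi$ grows by at most $C\varepsilon_0(T+vL)$. Since
$n/(n-n_0)\le1+C\varepsilon_0$, Proposition \ref{prop:main} is proved.
\hfill$\square$

\end{document}
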